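# Convergence to the Truth in an Expressive Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaifman and Snir proved that, in first-order arithmetic with an observed predicate, a probability satisfying the Gaifman condition almost surely learns the truth value of every sentence. Hutter, Lloyd, Ng and Uther extended the Gaifman condition to higher-order logic. We ask whether the convergence theorem extends with it, and show that it does not. For any non-atomic data source that is computable or stationary, and any Gaifman prior with respect to which the source is absolutely continuous, the data streams on which the prior learns have inner measure zero. We then ask only for a non-dogmatic Gaifman prior on the standard interpretations, and require in turn that it (i) exists, (ii) is not discrete, (iii) allows for a fair coin, and (iv) is also certain of its own convergence. We give an exact set-theoretic equivalent of each requirement, and show that each is strictly stronger than the one before. Already (ii) contradicts the continuum hypothesis. Requirement (iv) holds if and only if every type has a definable well-order and every real function agrees with a Borel function on a non-null set. All four are independent of ZFC, and "inner measure" in the first result cannot be improved to "outer measure".

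> *"… a language rich enough for the formalization of empirical science as a whole."*
> — Hilary Putnam on the goal of inductive logic, as quoted in [MLS26]

## 1 Introduction

**Motivation.** An agent observes, for $n=0,1,2,\dots$, whether a predicate $B$ holds of $n$, and updates its beliefs by conditioning. Gaifman and Snir [GS82] showed that this works very well in first-order arithmetic. Every distribution of the observations extends to a probability on the standard models, and this probability satisfies the Gaifman condition. Moreover, its posterior almost surely converges to the truth value of every sentence.

Hutter, Lloyd, Ng and Uther [HLNU12] developed probabilities on sentences of higher-order logic, with a Gaifman condition at every type. They constructed priors that are Gaifman and Cournot (non-dogmatic), and proved that these confirm universal hypotheses from their instances. Their priors live on Henkin interpretations. Beliefs, however, are meant to be about an intended interpretation, which for arithmetic is the standard one [HLNU12, Example 46].

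**Main aim.** We study the following question.

> Can a Gaifman probability on higher-order sentences learn, from the observations, which sentences are true in the standard interpretation?

A first guess is that this depends only on whether some sentence defines a non-measurable set of data streams, which ZFC does not decide. But the Gaifman condition changes the matter. It makes the agent believe that whatever exists has a name, and the axiom of choice supplies objects whose names obstruct learning.

**Summary of key concepts.** Section 2 fixes the logic and identifies the standard interpretations that are separating in the sense of [HLNU12]. Section 3 defines learning.

Section 4 gives a negative answer in ZFC (Theorem 11). If a Gaifman prior allows for a fair coin, then no event of positive chance guarantees that it learns. The same holds for every non-atomic computable or stationary source. The difficulty is that the names supplied by the Gaifman condition may mention $B$, so what they denote varies with the data.

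The agent might still assign probability one to its own success. Section 5 determines exactly when a non-dogmatic prior can do so, and also settles three weaker requirements (Theorem 15). The answers are classical statements of measure theory, the strongest being the subject of von Weizsäcker's problem.

Section 6 shows that every case of the characterization is consistent (Theorem 18), and gives examples showing that our hypotheses are needed. Section 7 draws consequences for reasoning agents, and Section 8 discusses earlier work.

## 2 Logic

We work in ZFC and use the simple type theory of [HLNU12]. Types are built by $\to$ from $o$ (truth values) and $\imath$ (individuals). Terms are built from variables and constants by application and abstraction, with equality at every type. *Valid* means true in all Henkin interpretations, and $\mathcal S$ is the set of sentences.

In the *standard frame*, $D_\imath=\mathbb N$ and $D_{\alpha\to\beta}$ contains all functions from $D_\alpha$ to $D_\beta$. We identify $D_{\imath\to o}$ with Cantor space $X=2^{\mathbb N}$ and call its elements *streams*. The stream that is true everywhere is written $\mathbf 1$.

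**Definition 1 (vocabulary, standard interpretation).** A *vocabulary* is a countable set of constants with fixed denotations in the standard frame. It includes $0$, the successor $S$, and $\min:(\imath\to o)\to\imath$, which returns the least element of a set, or $0$ for the empty set. The *minimal* vocabulary has no other non-logical constants.

The alphabet consists of a vocabulary and one more constant $B:\imath\to o$. For $x\in X$, the *standard interpretation* $I_x$ lets $B$ denote $x$. We put
$$[\varphi]=\{x:\varphi\text{ is true in }I_x\},\qquad \mathrm{Th}(x)=\{\varphi:x\in[\varphi]\}\in 2^{\mathcal S}.$$

Unless stated otherwise, the vocabulary is arbitrary.

An interpretation is *separating* if any two closed terms denoting different functions differ at some closed term [HLNU12, Definition 12]. Equivalently, every true sentence $\exists v.\varphi$ has a true instance $\varphi\{v/t\}$ with $t$ closed. For one direction, compare $\lambda v.\varphi$ with $\lambda v.\bot$. For the other, use extensionality.

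**Definition 2 (definability).** A stream $x$ *defines* an object if the object is denoted in $I_x$ by a closed term. The object is *definable* if it is denoted by a closed term without $B$. We put
$$W=\{x\in X: I_x\text{ is separating}\},$$
and let **DW** be the statement that every $D_\alpha$ has a definable well-order.

Abstracting $B$ shows that $x$ defines $a$ iff $a=t(x)$ for some definable function $t$. Hence if $x$ defines a stream $y$, it defines everything that $y$ defines. Reals, Borel functions and Borel measures are coded by streams in the usual way. Since quantifiers range over all objects of their type, notions such as "perfect set" and "null set" are expressed correctly by formulas.

**Proposition 3 (separating standard interpretations).**

1. If $a$ is the only object satisfying some formula in $I_x$, then $x$ defines $a$. If the formula does not contain $B$, then $a$ is definable.
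2. $x\in W$ iff $x$ defines a well-order of every $D_\alpha$.
3. DW, $W=X$, and $\mathbf 1\in W$ are equivalent. They imply that every non-empty definable set has a definable member.

**Proof.** 1. Let the formula be $\varphi$, with free variable $u$ of type $\alpha_1\to\dots\to\alpha_k\to\beta$, where $\beta\in\{o,\imath\}$. If $\beta=o$, use the term $\lambda\vec v.\exists u.(\varphi\wedge(u\,\vec v))$. If $\beta=\imath$, use $\lambda\vec v.(\min\ \lambda n.\exists u.(\varphi\wedge(u\,\vec v)=n))$.

2. The sentence "there is a well-order of type $\alpha$" is true in $I_x$, so for $x\in W$ it has a closed witness. Conversely, if $x$ defines the well-orders, then by Part 1 it defines the least witness of any true existential sentence.

3. DW implies $W=X$ by Part 2. If $\mathbf 1\in W$, substitute $\lambda n.\top$ for $B$ in the terms given by Part 2 to get DW. For the last claim, take least members. ∎

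The logic of [HLNU12] has no description operator. We include $\min$ because otherwise our question has a negative answer for an uninteresting reason (compare [And72]).

**Example 4 (the need for $\min$).** Suppose the only non-logical constants were $0,S,B$. Let $R_\imath$ be equality, let $R_o$ be the total relation, and let $R_{\alpha\to\beta}$ relate two functions if they send related arguments to related values. Then $R$ is total at types ending in $o$, so every constant is related to itself. By induction on terms, so is every closed term. Hence closed terms of type $o\to\imath$ denote constant functions. The true sentence $\exists f.(f\,\top)\neq(f\,\bot)$ would have no witness, and $W$ would be empty. ◇

## 3 Probabilities and Learning

A *law* is a Borel probability measure on $X$. From now on $\lambda$ is the law of a fair coin, and $\ll$ denotes absolute continuity. For a finite binary string $\sigma$, let $e_\sigma$ be the sentence saying that $B$ begins with $\sigma$.

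**Definition 5 (Gaifman probability, data law).** A *probability* is a map $\mu:\mathcal S\to[0,1]$ that is $1$ on valid sentences and satisfies $\mu(\varphi\vee\psi)=\mu(\varphi)+\mu(\psi)$ whenever $\neg(\varphi\wedge\psi)$ is valid. It is *Gaifman* if
$$\mu(\exists v.\varphi)=\lim_{k\to\infty}\mu\Big(\bigvee_{i\le k}\varphi\{v/t_i\}\Big)$$
for every formula $\varphi$ with single free variable $v$, where $t_1,t_2,\dots$ lists the closed terms of the type of $v$ [HLNU12, Proposition 23]. The *data law* $\nu_\mu$ gives the cylinder of $\sigma$ the measure $\mu(e_\sigma)$.

**Definition 6 (learning).** Write $\mu(\varphi\mid x{\restriction}n)$ for $\mu(\varphi\wedge e_{x\restriction n})/\mu(e_{x\restriction n})$. We say that $\mu$ *learns on* $x$ if these posteriors are all defined and, for every sentence $\varphi$,
$$\lim_{n\to\infty}\mu(\varphi\mid x{\restriction}n)=\begin{cases}1&\text{if }x\in[\varphi],\\0&\text{otherwise.}\end{cases}$$
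The set of such $x$ is $\mathrm{Learn}(\mu)$.

**Proposition 7 (properties of learning).** Let $\mu$ be a probability.

1. On $\mathrm{Learn}(\mu)$, the map $\mathrm{Th}$ agrees with a Borel function. So does every definable $f:X\to X$.
2. If $\mu$ is Gaifman, then $\mathrm{Learn}(\mu)\setminus W$ is $\nu_\mu$-null.

**Proof.** 1. Let $m_\varphi(x)=\limsup_n\mu(\varphi\mid x{\restriction}n)$, reading undefined posteriors as $0$. This function is Borel, and on $\mathrm{Learn}(\mu)$ it is the indicator of $[\varphi]$. For the second claim, bit $n$ of $f(x)$ is the truth value in $I_x$ of the sentence $((f\,B)\,\underline n)$.

2. The posteriors of $\varphi$ form a bounded martingale under $\nu_\mu$, so $\int m_\varphi\,d\nu_\mu=\mu(\varphi)$. Fix a sentence $\exists v.\varphi$ and put $\psi_k=\bigvee_{i\le k}\varphi\{v/t_i\}$. The functions $m_{\psi_k}$ increase with $k$ and are bounded by $m_{\exists v.\varphi}$. By the Gaifman condition and monotone convergence,
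$$\sup_k m_{\psi_k}=m_{\exists v.\varphi}\qquad\nu_\mu\text{-almost everywhere.}$$
Discard the exceptional null sets of all existential sentences, and let $x$ be a remaining member of $\mathrm{Learn}(\mu)$. If $\exists v.\varphi$ is true in $I_x$, then some $m_{\psi_k}(x)$ is positive, so $\psi_k$ is true in $I_x$. Hence $x\in W$. ∎

Next we consider probabilities carried by the standard interpretations. Let $\mathcal D$ be the $\sigma$-algebra generated by the sets $[\varphi]$. It consists of the preimages of Borel sets under the injective map $\mathrm{Th}$. It contains the Borel sets, $W$, and every $\mathrm{Learn}(\mu)$. Every definable $f:X\to X$ is $\mathcal D$-measurable.

**Definition 8 (standard and convergent probabilities).** A probability $\mu$ is *standard* if $\mu(\varphi)=P([\varphi])$ for a countably additive probability $P$ on $\mathcal D$. It is *convergent* if in addition $P(\mathrm{Learn}(\mu))=1$.

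The measure $P$ is unique and extends $\nu_\mu$. By countable additivity, a standard $\mu$ satisfies the Gaifman condition at type $\imath$ with numerals alone. So the difficulty with descriptions raised in [HLNU12, Example 48] does not affect standard probabilities.

**Proposition 9 (properties of standard probabilities).**

1. A standard probability is Gaifman iff $P(W)=1$.
2. Let $\nu$ be a law, and suppose $\mathrm{Th}$ agrees with a Borel function on a set $A$ of outer $\nu$-measure one. Then there is a convergent $\mu$ with $\nu_\mu=\nu$. It is Gaifman if $A\subseteq W$.

**Proof.** 1. The Gaifman condition says that each set $[\exists v.\varphi]\setminus\bigcup_i[\varphi\{v/t_i\}]$ is $P$-null. The union of these countably many sets is $X\setminus W$.

2. For each $D\in\mathcal D$ there is a Borel set $C_D$ with $D\cap A=C_D\cap A$. Put $P(D)=\nu(C_D)$. Borel sets disjoint from $A$ are null, so $P$ is well defined and countably additive. It extends $\nu$, and gives measure one to every member of $\mathcal D$ containing $A$. By Part 1, the induced $\mu$ is Gaifman if $A\subseteq W$.

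We have $\mu(\varphi\mid x{\restriction}n)=\nu(C_{[\varphi]}\mid x{\restriction}n)$. By Lévy's zero-one law this tends to the indicator of $C_{[\varphi]}$, for all $\varphi$ and all $x$ outside a Borel null set $N$. Thus $A\subseteq\mathrm{Learn}(\mu)\cup N$, and $P(\mathrm{Learn}(\mu))=1$. ∎

## 4 Failure of Convergence

A *Bernstein set* is a set $E\subseteq X$ such that neither $E$ nor its complement contains a non-empty perfect set. Such sets exist. Every Borel subset of $E$, or of its complement, is countable.

The key observation is that, within a Borel set on which learning succeeds, few streams can define a given member of $W$.

**Proposition 10 (few streams define a separating stream).** Let $\mu$ be a probability, let $C\subseteq\mathrm{Learn}(\mu)$ be Borel, and let $y\in W$. Then only countably many $x\in C$ define $y$.

**Proof.** The sentence "there is a Bernstein set" is true in $I_y$. Since $y\in W$, there is a definable $t$ such that $E=t(y)$ is a Bernstein set.

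For a definable $s:X\to X$, let $C_s=\{x\in C:s(x)=y\}$. This set is Borel by Proposition 7.1. Consider the sentence
$$\varphi\;=\;((t\,(s\,B))\;B).$$
For $x\in C_s$, it is true in $I_x$ iff $x\in E$. So $C_s\cap E=C_s\cap[\varphi]$, which is Borel by Proposition 7.1 again. Then $C_s\setminus E$ is Borel too, and both sets are countable. Every $x\in C$ that defines $y$ lies in one of the countably many sets $C_s$. ∎

A law is *stationary* if it is invariant under the shift. In first-order arithmetic, the hypothesis $\rho\ll\nu_\mu$ below guarantees learning $\rho$-almost surely.

**Theorem 11 (no convergence to the truth).** Let $\rho$ be a non-atomic law that is computable or stationary. Let $\mu$ be any Gaifman probability with $\rho\ll\nu_\mu$. Then $\mathrm{Learn}(\mu)$ has inner $\rho$-measure zero.

**Proof.** Suppose $C\subseteq\mathrm{Learn}(\mu)$ is Borel and $\rho(C)>0$. By Proposition 7.2 we may assume $C\subseteq W$. This is the only use of $\rho\ll\nu_\mu$.

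*Step 1: we may assume that every $x\in C$ defines $\rho$.* A computable law is definable, so let $\rho$ be stationary. Remove the countably many periodic streams from $C$. By ergodic decomposition, some ergodic law $\rho'$ has $\rho'(C)>0$. An ergodic law with an atom is concentrated on a periodic orbit, so $\rho'$ is non-atomic.

By the ergodic theorem, the streams in which every finite string occurs with limiting frequency equal to its $\rho'$-probability form a Borel set of $\rho'$-measure one. Each of them defines $\rho'$. Intersect $C$ with this set and replace $\rho$ by $\rho'$.

*Step 2: transfer to a fair coin.* Order $X$ lexicographically and put $F(x)=\rho\{z:z\le x\}$. For $u\in X$, let $\bar u\in[0,1]$ be the real with binary expansion $u$, and let $q(u)$ be the least $x$ with $F(x)\ge\bar u$. The map $q$ is Borel. It sends $\lambda$ to $\rho$, because $q(u)\le x$ iff $\bar u\le F(x)$.

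Since $\rho$ has no atoms, $F(q(u))=\bar u$. Hence $q$ is at most two-to-one. Moreover, if $q(u)\in C$, then $q(u)$ defines $\rho$, hence $\bar u$, hence $u$. The set $U=q^{-1}(C)$ has $\lambda(U)>0$.

*Step 3: uncountably many members of $C$ define one member of $W$.* Let $a\oplus b$ be the stream with $a$ in the even places and $b$ in the odd places. By Fubini's theorem, the section
$$U_a=\{b:a\oplus b\in U\}$$
has positive measure for a non-null set of streams $a$. By Kolmogorov's zero-one law, almost every $a$ differs in only finitely many places from some $a'\in U$. Fix $a$ with both properties, fix such an $a'$, and put $y=q(a')$. Then $y\in C\subseteq W$.

For $b\in U_a$, the stream $x=q(a\oplus b)$ lies in $C$. It defines $\rho$ and $a\oplus b$, so it defines $a$, $a'$, and finally $y$. There are uncountably many such $x$, contradicting Proposition 10. ∎

The proof needs the Gaifman condition for only one formula, "$v$ is a Bernstein set". It does not need $\min$, since every object to be named has a type ending in $o$.

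Write $\mathit{All}$ for the sentence $\forall n.(B\,n)$, read as "all ravens are black". A prior must give it positive probability in order to confirm it [HLNU12, Theorem 27]. For such priors the assumptions on $\rho$ can be traded for success on a single stream.

**Corollary 12 (priors that learn about black ravens).** Let $\mu$ be Gaifman with $\mu(\mathit{All})>0$, and suppose $\mu$ learns on $\mathbf 1$. Then DW holds, and every Borel subset of $\mathrm{Learn}(\mu)$ is countable.

**Proof.** We have $\nu_\mu(\{\mathbf 1\})\ge\mu(\mathit{All})>0$. So $\mathbf 1\in W$ by Proposition 7.2, and DW follows. Every stream defines $\mathbf 1$, so Proposition 10 applies. ∎

## 5 Existence of Convergent Probabilities

A set of inner measure zero can have outer measure one. So Theorem 11 leaves room for a convergent Gaifman prior. We now determine when there is a non-dogmatic one.

**Definition 13 (admissible probability).** A probability $\mu$ is *admissible* if it is standard and Gaifman, and $\mu(\varphi)>0$ whenever $[\varphi]\neq\emptyset$.

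The last clause is the non-dogmatism of [GS82]. It is the Cournot condition of [HLNU12] with standard models in place of separating ones.

A subset of $X$ is *universally null* if it is null for every non-atomic law. Let $\mathfrak c=2^{\aleph_0}$. The next three statements make no reference to logic.

**Definition 14 (three statements of measure theory).**

- **UN** (universally null sets): every universally null set has size less than $\mathfrak c$.
- **ME** (measure extension): for every $f:X\to X$, the measure $\lambda$ extends to a $\sigma$-algebra for which $f$ is measurable. Equivalently, $\lambda$ can be extended to any countable family of sets.
- **vW** (von Weizsäcker): every $f:X\to X$ agrees with some Borel function on a set that is not $\lambda$-null.

**Theorem 15 (characterization).** For every vocabulary:

1. An admissible probability exists iff DW holds.
2. An admissible probability whose data law is not discrete exists iff DW and UN hold.
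3. An admissible $\mu$ with $\lambda\ll\nu_\mu$ exists iff DW and ME hold.
4. A convergent admissible $\mu$ with $\lambda\ll\nu_\mu$ exists iff DW and vW hold. In that case every law is the data law of a convergent Gaifman probability.

The equivalences remain true if non-dogmatism is weakened to $\mu(\mathit{All})>0$.

DW can always be arranged by adding a constant for a well-order of each type. No choice of vocabulary has any effect on UN, ME or vW.

**Proof.** **1.** Suppose $\mu$ is standard and Gaifman with $\mu(\mathit{All})>0$. Then $P(\{\mathbf 1\})>0$ and $P(W)=1$. So $\mathbf 1\in W$, and DW holds.

Assume DW for the rest of the proof. Then $W=X$, so every standard probability is Gaifman. Choose streams $x_1,x_2,\dots$ meeting every non-empty $[\varphi]$, and let $P_0$ put mass $2^{-i}$ on $x_i$. Then $P_0$ induces an admissible probability. So does $\frac12(P_0+P)$, for any probability measure $P$ on $\mathcal D$.

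Each of UN, ME and vW says that there is no function $f:X\to X$ with a certain property. For UN, the property is being injective with universally null range. In each case it is expressed by a formula without $B$. By Proposition 3.3, *if one of the three statements fails, it has a definable counterexample.*

**2.** Suppose $P$ induces a probability whose data law is not discrete. Conditioning on the complement of the atoms of that law gives a probability $P'$ on $\mathcal D$ that vanishes on singletons. Let $f$ be a definable injection. The image of $P'$ under $f$ is a non-atomic law, and it gives measure one to every Borel superset of the range of $f$. So $f$ is not a counterexample, and UN holds.

Conversely, assume UN and identify $2^{\mathcal S}$ with $X$. The range of $\mathrm{Th}$ has size $\mathfrak c$, so it has positive outer measure for some non-atomic law. Normalize this outer measure on the relatively Borel subsets of the range, and pull it back along $\mathrm{Th}$. The result is a probability $P$ on $\mathcal D$ vanishing on singletons. Use $\frac12(P_0+P)$.

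**3.** Suppose $P$ induces $\mu$ and $\lambda\ll\nu_\mu$. Let $h$ be a Borel version of $d\lambda/d\nu_\mu$. Then $D\mapsto\int_D h\,dP$ extends $\lambda$ to $\mathcal D$. So no definable function is a counterexample, and ME holds.

Conversely, ME applied to $\mathrm{Th}$ gives an extension $P$ of $\lambda$ to $\mathcal D$. Use $\frac12(P_0+P)$.

**4.** Suppose $\mu$ is convergent and $\lambda\ll\nu_\mu$. Borel sets disjoint from $\mathrm{Learn}(\mu)$ are $\nu_\mu$-null, so $\mathrm{Learn}(\mu)$ has outer $\lambda$-measure one. By Proposition 7.1 no definable function is a counterexample, and vW holds.

Conversely, assume vW and let $\nu$ be any law. Call a Borel set $C$ *good* if $\nu(C)>0$ and $\mathrm{Th}$ agrees with some Borel function on a subset of $C$ of outer measure $\nu(C)$.

Every Borel set $C'$ of positive measure contains a good set. If $C'$ contains an atom, take that singleton. Otherwise $C'$ with its normalized measure is Borel isomorphic to $(X,\lambda)$ [Kec95, 17.41]. Then vW gives a non-null subset of $C'$ on which $\mathrm{Th}$ agrees with a Borel function, and a Borel envelope of this subset inside $C'$ is good.

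A maximal disjoint family of good sets is therefore countable and covers almost all of $X$. Gluing the Borel functions shows that $\mathrm{Th}$ agrees with one Borel function on a set of outer $\nu$-measure one. Proposition 9.2 gives a convergent Gaifman $\mu$ with data law $\nu$.

Finally, take $\nu$ to be the average of $\lambda$ and the Borel part of $P_0$. Then $\lambda\ll\nu_\mu$, and every $x_i$ has positive mass, so $\mu$ is admissible. ∎

Applying the theorem to a vocabulary that names well-orders recovers the implications vW $\Rightarrow$ ME $\Rightarrow$ UN. There is always a universally null set whose size is the least size of a non-null set [Grz80]. So all three statements fail under the continuum hypothesis (CH), and under Martin's axiom.

When vW fails, learning can fail with chance one.

**Corollary 16 (almost sure failure).** Suppose vW fails.

1. If DW holds, then $\mathrm{Learn}(\mu)$ is $\lambda$-null for every probability $\mu$.
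2. Whether or not DW holds, there is a bias $p\in(0,1)$ with the following property. If $\beta_p$ is the law of independent tosses with bias $p$, and $\mu$ is Gaifman with $\beta_p\ll\nu_\mu$, then $\mathrm{Learn}(\mu)$ is $\beta_p$-null.

**Proof.** 1. Apply Proposition 7.1 to a definable counterexample to vW.

2. If $W=\emptyset$, any $p$ works by Proposition 7.2. Otherwise take $y\in W$, and let $p$ have binary expansion $0\,1\,y(0)\,0\,1\,y(1)\cdots$.

The spaces $(X,\beta_p)$ and $(X,\lambda)$ are isomorphic. So some $f$ agrees with each Borel function only on a $\beta_p$-null set. Since $y$ defines $p$ and $y\in W$, we can choose $f=t(y)$ with $t$ definable.

There is a definable $s:X\to X$ with $s(x)=y$ whenever $x$ has limiting frequency $p$: it reads off every third binary digit of the frequency. By the law of large numbers, the definable function $x\mapsto t(s(x))(x)$ equals $f$ almost everywhere for $\beta_p$. Now apply Proposition 7.1. ∎

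## 6 Independence

In this section the vocabulary is the minimal one. We need models of DW with prescribed measure theory.

We use the usual interpretation of set theory in type theory. Let $H(\aleph_m)$ be the collection of sets of hereditary size less than $\aleph_m$. Some domain has size at least $\aleph_m$, and members of $H(\aleph_m)$ are coded by pointed well-founded extensional relations on subsets of that domain. Being a code, equality and membership of coded sets, and coding a given element of $D_\alpha$ are all expressible.

Consequently, if $D_\alpha\in H(\aleph_m)$, a relation on $D_\alpha$ that is first-order definable over $H(\aleph_m)$ is definable in our sense. The same holds relative to a stream. In $L[x]$ the generalized continuum hypothesis (GCH) holds, and $H(\aleph_m)=L_{\aleph_m}[x]$ has a well-order definable from $x$. Therefore
$$V=L[x]\quad\Longrightarrow\quad x\in W. \tag{1}$$

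The next proposition applies the standard technique of coding by stationary sets. For finer results under GCH, see [AF09].

**Proposition 17 (forcing DW).** Let $M_0$ be a cardinal-preserving generic extension of $L$ by a poset of size at most $\aleph_2$. Then $M_0$ has a generic extension that satisfies DW and has no new $\aleph_2$-sequences of ordinals.

**Proof.** Put $\kappa_n=\aleph_{2n+2}$ and $\delta_n=\kappa_n^+$, so that $\kappa_{n+1}=\delta_n^+$. Write $M_0=L[A_0]$ with $A_0\subseteq\kappa_0$. In $L$, take the least sequence $\langle S^n_\xi:\xi\le\kappa_n\rangle$ of disjoint stationary subsets of $\{\gamma<\kappa_{n+1}:\operatorname{cf}\gamma=\delta_n\}$.

Suppose $M_n=L[A_0,\dots,A_n]$, with $A_i\subseteq\kappa_i$, has been obtained from $L$ by finitely many cardinal-preserving forcings of size at most $\kappa_n$. In $M_n$, GCH holds from $\kappa_n$ on, and the sets $S^n_\xi$ are still stationary. Let $Q_n$ consist of the closed bounded subsets of $\kappa_{n+1}$ that avoid $\bigcup_{\xi\in A_n}S^n_\xi$, ordered by end-extension. It has size $\kappa_{n+1}$ and is ${<}\delta_n$-closed.

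The poset $Q_n$ adds no $\delta_n$-sequences, and keeps $S^n_\xi$ stationary for every $\xi\notin A_n$ (compare [AS83]). To see this, fix such a $\xi$; one exists because $\kappa_n\notin A_n$. Take an elementary submodel $K$ of size $\delta_n$, closed under shorter sequences and containing a given condition and name, with $K\cap\kappa_{n+1}\in S^n_\xi$. Below the condition, build a descending $\delta_n$-sequence of conditions in $K$ that meets every dense set in $K$. Its union, together with the point $K\cap\kappa_{n+1}$, is a condition. If the name is for a $\delta_n$-sequence of ordinals, this condition decides it. If the name is for a club, the condition forces that point into the club.

So $Q_n$ preserves cardinals. Let $A_{n+1}$ be the generic club and $M_{n+1}=M_n[A_{n+1}]$. Iterate $\omega$ times with full support, and call the result $N$.

Over $M_n$, the remainder of the iteration is ${<}\delta_n$-closed. So every $\kappa_n$-sequence of ordinals in $N$ lies in $M_n$. It follows that all $\aleph_k$ are preserved, that $\aleph_\omega$ is a strong limit in $N$, and that in $N$
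$$A_n=\{\xi<\kappa_n: S^n_\xi\text{ is not stationary}\}.$$
Hence $A_0,\dots,A_n$ are definable without parameters over $H(\aleph_m)$, for $m$ large enough. So is the canonical well-order of $L_{\delta_n}[A_0,\dots,A_n]$, and this structure contains every subset of $\kappa_n$.

Each $D_\alpha$ belongs to some $H(\kappa_n)$, so its elements are coded by subsets of $\kappa_n$. Ordering them by their first codes gives DW. ∎

**Theorem 18 (all cases occur).** Suppose ZFC is consistent. For each $k\in\{0,1,2,3,4\}$, it is consistent that exactly the first $k$ of the four kinds of probability in Theorem 15 exist.

**Proof.** **$k=0$.** Add $\aleph_1$ Cohen reals to $L$. Each stream $x$ lies in an intermediate model over which the universe is a homogeneous extension with new reals. So some real is not ordinal definable from $x$, and $x$ defines no well-order of $X$. Thus $W=\emptyset$.

**$k=1$.** In $L$, DW holds by (1), and UN fails by CH.

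In each remaining case we start from a cardinal-preserving extension of $L$ with $\mathfrak c=\aleph_2$, obtained by a poset with a dense subset of size $\aleph_2$. Proposition 17 then gives DW without changing $H(\mathfrak c^+)$. It therefore preserves the truth values of UN, ME and vW, and we need only arrange those.

**$k=2$.** Use the countable support iteration of Sacks forcing of length $\omega_2$. There every universally null set has size at most $\aleph_1$, and $X$ is a union of $\aleph_1$ null sets [CP04]. So UN holds. Make these null sets disjoint, and let $f$ send them to distinct points of a universally null set of size $\aleph_1$. If an extension of $\lambda$ made $f$ measurable, its image under $f$ would be a non-atomic law giving that set outer measure one. So ME fails.

**$k=3$.** Add random reals $\langle r_\xi:\xi<\omega_2\rangle$ with the measure algebra. Carlson proved that doing this over a model of CH gives ME ([Car84]; see also [Fre, 552N]).

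To refute vW, we adapt an argument known for Cohen reals (compare [She95]). Each stream $x$ lies in $L[\langle r_\xi:\xi\in J(x)\rangle]$ for some countable $J(x)\in L$. For $J\in L$ and $\eta\notin J$, the real $r_\eta$ is not in $L[\langle r_\xi:\xi\in J\rangle]$. Choose an injection $j:X\to\omega_2$ with $j(x)\notin J(x)$, and put $f(x)=r_{j(x)}$.

Let $g$ be a Borel function with code $z$. If $f(x)=g(x)$, then $j(x)\in J(x)\cup J(z)$, and so $j(x)\in J(z)$. Thus $f$ and $g$ agree at only countably many points.

**$k=4$.** Rosłanowski and Shelah [RS06, Section 4] proved that, over a model of CH, a certain forcing makes every real function agree with a continuous function on a set of positive outer measure. This gives vW. Their forcing is a countable support iteration of length $\omega_2$ of proper posets of size continuum, so over $L$ it has the form we need. ∎

In the case $k=4$ there is a Gaifman $\mu$ with $\lambda\ll\nu_\mu$ for which $\mathrm{Learn}(\mu)$ has outer $\lambda$-measure one. So "inner" cannot be replaced by "outer" in Theorem 11. The following examples address the other hypotheses.

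**Example 19 (dropping the Gaifman condition).** After the Lévy collapse of an inaccessible cardinal, ZFC holds and every set of reals that is ordinal definable from a real is measurable [Sol70]. There $\mu(\varphi)=\lambda([\varphi])$ is a standard probability. By Lévy's zero-one law it learns $\lambda$-almost surely. So Theorem 11 depends on the Gaifman condition, and not just on the expressiveness of the logic. ◇

**Example 20 (dropping non-dogmatism).** Let $V=L[r]$ with $r$ random over $L$. Then CH holds, and $X\cap L$ has outer measure one [BJ95]. So the set $A=\{r+z:z\in X\cap L\}$, with bitwise addition modulo 2, has outer measure one.

Each $x\in A$ is random over $L$ and has $L[x]=V$. By (1), $A\subseteq W$. For each $\varphi$, the forcing theorem gives a Borel set $C_\varphi$ coded in $L$ such that, for $x$ random over $L$, the model $L[x]$ satisfies "$x\in[\varphi]$" iff $x\in C_\varphi$. Hence $\mathrm{Th}$ agrees with a Borel function on $A$.

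Proposition 9.2 gives a convergent Gaifman probability with data law $\lambda$, although UN fails. So the condition $\mu(\mathit{All})>0$ cannot be removed from Theorem 15. ◇

**Example 21 (arbitrary non-atomic laws).** Let $V=L[s]$ with $s$ a Sacks real. Every stream $x\notin L$ is the image of $s$ under a homeomorphism between perfect sets coded in $L$ [Sac71]. So $x$ is itself Sacks generic and $L[x]=V$. By (1), $x\in W$.

List the sentences as $\varphi_0,\varphi_1,\dots$. By fusion in $L$, there is a perfect tree $T$ whose subtrees at the $n$th splitting level each decide whether the generic real lies in $[\varphi_n]$. Then $\mathrm{Th}$ is continuous on the non-constructible branches of $T$. These include a perfect set $K$, namely the image of $\{s\oplus z:z\in X\}$ under the natural homeomorphism from $X$ onto the branches of $T$.

Let $\rho$ be a non-atomic law with support $K$, and put $\mu(\varphi)=\rho([\varphi]\cap K)$. Then $\mu$ is Gaifman, has data law $\rho$, and by continuity learns on every $x\in K$. So Theorem 11 cannot be proved for all non-atomic laws. ◇

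## 7 User Manual

**Ravens and coins.** A natural prior gives probability $\frac12$ to "all ravens are black", and otherwise treats colours as fair coin tosses. In first-order arithmetic this poses no problem. In higher-order logic, Theorem 15 shows that such a prior can be standard and Gaifman only if ME holds.

Under CH, every standard Gaifman prior that can confirm "all ravens are black" has a discrete data law. It is certain that the whole data stream appears on a countable list fixed in advance. The prior constructed in [HLNU12, Theorem 40] is discrete, and on standard interpretations ZFC cannot provide anything better.

**Certainty without truth.** If nonstandard interpretations are allowed, every data law is available, and the agent can even make up its mind about every sentence.

**Proposition 22 (convergence to certainty).** Every law $\nu$ is the data law of a Gaifman probability $\mu$ such that, $\nu$-almost surely, every posterior tends to $0$ or $1$. Under DW, $\mu$ can be chosen to give probability one to every sentence true in all standard interpretations.

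**Proof.** Let $R\subseteq X\times2^{\mathcal S}$ consist of the pairs $(x,T)$ such that $T$ is a maximal consistent set of sentences, contains every $e_{x\restriction n}$, and contains a closed instance of each of its existential sentences. The set $R$ is Borel.

Every section $R_x$ is non-empty. By (1) and Proposition 3.2, it contains the theory of $I_x$ as computed inside $L[x]$, with any additional constants interpreted there arbitrarily. Under DW we also require $T$ to contain each $\varphi$ with $[\varphi]=X$, and then $\mathrm{Th}(x)\in R_x$.

The Jankov–von Neumann theorem [Kec95, 18.1] gives a universally measurable selection $x\mapsto T(x)\in R_x$. Put $\mu(\varphi)=\nu\{x:\varphi\in T(x)\}$. This is a probability with data law $\nu$, and it is Gaifman by countable additivity. By Lévy's zero-one law, the posterior of $\varphi$ almost surely tends to the indicator of $\varphi\in T(x)$. ∎

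Suppose $V=L$ and $\nu=\lambda$. Such an agent is right about all pure mathematics expressible in its language, knows the true chances, and becomes certain about every sentence. By Corollary 16, with chance one it becomes certain of a falsehood.

**Restricting the language.** The quantifier over sets of streams in "there is a Bernstein set" matters. Consider second-order arithmetic with $B$, taking the second-order definable sets as witnesses, and assume projective determinacy. Then projective sets are universally measurable. Also, every non-empty set of streams that is second-order definable from $x$ has a member that is second-order definable from $x$ [Mos09, Chapter 6]. By the argument of Proposition 9, every law then gives a Gaifman probability on this fragment that learns almost surely.

## 8 Discussion

**Convergence theorems.** The closest earlier works are [GS82], which proves the first-order theorem, and [HLNU12], which introduces the objects studied here. Proposition 9.1 is the counterpart for standard interpretations of [HLNU12, Corollary 34].

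Earlier limitative results are of a different kind. Belot [Bel13] observes that the null set on which a Bayesian fails can be topologically large. Mercier, Lopez-Wild and Spiegel [MLS26] show that the first-order Gaifman condition prevents priors over Peano arithmetic from being arithmetically definable. In both settings almost sure convergence still holds. We know of no earlier treatment of convergence to the truth under the higher-order Gaifman condition.

**Set theory and chance.** Banach and Kuratowski [BK29] refuted ME from CH. Hoek [Hoe21] uses the measure problem to argue against CH from assumptions about chance. Theorem 15 asks for probabilities on only countably many sentences, and the Gaifman condition turns this into a statement about all functions.

The link between definable well-orders and definable witnesses is classical; see [HLR13]. The consistency of ME and of vW is due to Carlson [Car84] and to Rosłanowski and Shelah [RS06] respectively, and we use their theorems as they stand. Ben-David et al. [BHM+19] found independence from ZFC in a different, non-Bayesian model of learning.

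**Conclusion.** In first-order arithmetic the Gaifman condition guarantees almost sure convergence to the truth. In higher-order logic it rules such convergence out for the usual random sources. What remains possible for a non-dogmatic prior that allows for a fair coin is certainty of its own success, and this is available exactly under DW and vW. We have not characterized the universes in which a dogmatic prior can achieve the same for a fair coin. Example 20 shows that the answer is different.

## References

- [AF09] D. Asperó and S.-D. Friedman. Large cardinals and locally defined well-orders of the universe. *Annals of Pure and Applied Logic*, 157:1–15, 2009.
- [And72] P. B. Andrews. General models, descriptions, and choice in type theory. *Journal of Symbolic Logic*, 37:385–394, 1972.
- [AS83] U. Abraham and S. Shelah. Forcing closed unbounded sets. *Journal of Symbolic Logic*, 48:643–657, 1983.
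- [Bel13] G. Belot. Bayesian orgulity. *Philosophy of Science*, 80:483–503, 2013.
- [BHM+19] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019.
- [BJ95] T. Bartoszyński and H. Judah. *Set Theory: On the Structure of the Real Line*. A K Peters, 1995.
- [BK29] S. Banach and C. Kuratowski. Sur une généralisation du problème de la mesure. *Fundamenta Mathematicae*, 14:127–131, 1929.
- [Car84] T. J. Carlson. Extending Lebesgue measure by infinitely many sets. *Pacific Journal of Mathematics*, 115:33–45, 1984.
- [CP04] K. Ciesielski and J. Pawlikowski. *The Covering Property Axiom, CPA*. Cambridge University Press, 2004.
- [Fre] D. H. Fremlin. *Measure Theory*, volume 5, chapter 55. Torres Fremlin.
- [Grz80] E. Grzegorek. Solution of a problem of Banach on σ-fields without continuous measures. *Bulletin de l'Académie Polonaise des Sciences*, 28:7–10, 1980.
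- [GS82] H. Gaifman and M. Snir. Probabilities over rich languages, testing and randomness. *Journal of Symbolic Logic*, 47:495–548, 1982.
- [HLNU12] M. Hutter, J. W. Lloyd, K. S. Ng, and W. T. B. Uther. Probabilities on sentences in an expressive logic. arXiv:1209.2620, 2012.
- [HLR13] J. D. Hamkins, D. Linetsky, and J. Reitz. Pointwise definable models of set theory. *Journal of Symbolic Logic*, 78:139–156, 2013.
- [Hoe21] D. Hoek. Chance and the continuum hypothesis. arXiv:2112.12858, 2021.
- [Kec95] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- [MLS26] A. Mercier, J. Lopez-Wild, and E. Spiegel. At the edge of Putnam's program: limitative results for computable inductive logics. arXiv:2606.00363, 2026.
- [Mos09] Y. N. Moschovakis. *Descriptive Set Theory*, second edition. American Mathematical Society, 2009.
- [RS06] A. Rosłanowski and S. Shelah. Measured creatures. *Israel Journal of Mathematics*, 151:61–110, 2006.
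- [Sac71] G. E. Sacks. Forcing with perfect closed sets. In *Axiomatic Set Theory*, Part I, pages 331–355. American Mathematical Society, 1971.
- [She95] S. Shelah. Possibly every real function is continuous on a non-meagre set. arXiv:math/9511220, 1995.
- [Sol70] R. M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. *Annals of Mathematics*, 92:1–56, 1970.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $X$, $\mathbf 1$ | the set of streams; the stream that is true everywhere |
| $I_x$, $\mathrm{Th}(x)$ | the standard interpretation in which $B$ denotes $x$; its theory |
| $[\varphi]$, $\mathcal D$ | the streams that make $\varphi$ true; the $\sigma$-algebra these sets generate |
| $W$ | the streams $x$ for which $I_x$ is separating |
| $\mu$, $\nu_\mu$ | a probability on sentences; its data law |
| $\lambda$, $\beta_p$ | the laws of a fair coin and of a coin with bias $p$ |
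| $\mathrm{Learn}(\mu)$ | the streams on which every posterior tends to the truth value |
| $\mathit{All}$ | the sentence $\forall n.(B\,n)$ |
| DW | every type has a definable well-order |
| UN, ME, vW | the statements of Definition 14 |
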